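# ReLU Graph Neural Networks Can Outperform Graph Filters by Unbounded Factors in Distributed Control of Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) have been proposed as distributed controllers because a nonlinear controller may be better than a linear one. In this paper, we ask how much a GNN can gain over a graph filter with the same number of hops. We consider scalar linear systems on rings of arbitrary size, with an actuator that is weak near one spatial frequency, assumed to be an irrational multiple of $\pi$. We prove that a memoryless ReLU GNN can imitate a linear controller with memory by writing that memory into spatial harmonics of the plant state. Two separations follow, each on an explicit family with a parameter $\epsilon\to0$. On an open-loop stable family, for every fixed $\kappa>0$, a ReLU GNN with $O(\log^2(1/\epsilon))$ hops has disturbance-free quadratic cost $O(\epsilon^{-\kappa})$ per node, while every $K$-hop graph filter has cost at least of order $\epsilon^{-1/2}/(K+1)$. On an open-loop unstable family, a ReLU GNN stabilizes all rings with $O(\log^2(1/\epsilon))$ hops, while graph filters and GNNs with smooth activations need at least of order $\epsilon^{-1/2}$ hops. These are existence results and do not address training.

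## 1 Introduction

Large network systems are controlled by components that can exchange only a limited number of messages between two consecutive actions. If the controller is to work at every network size, it is also natural to let all components run the same rule. The linear rules most commonly used for this purpose are graph filters. Inserting pointwise nonlinearities between filters gives graph neural networks (GNNs).

Gama and Sojoudi [1] proposed memoryless GNNs for the distributed linear-quadratic problem, motivating the nonlinearity by Witsenhausen's counterexample [2]. In their simulations, a four-hop $\tanh$ GNN improves on a four-hop graph filter by about one percent. Their stability certificate treats $\tanh$ and ReLU alike, and it requires an open-loop stable system. This leaves open how large the benefit of the nonlinearity can be, and whether the choice of activation matters.

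Several advantages of nonlinear control are known. Başar [3] observed that nonlinear designs can be superior in deterministic decentralized problems with instantaneous output feedback. Mitter and Sahai [4] obtained an unbounded cost ratio in the two-stage problem of [2] by quantization. Calafiore and El Ghaoui [5] separate a static ReLU controller from dynamic linear ones under hard actuator bounds. None of these results concerns a single Lipschitz rule, shared by all nodes and all times, on an unconstrained network of arbitrary size.

Other results limit what can be expected. Under uniform regularity assumptions, linear controllers approach the centralized cost exponentially fast in their range [6], [7], so a large gap should be sought among poorly conditioned systems. For distributed averaging, Olshevsky and Tsitsiklis [8] showed by linearization that smooth memoryless rules obey the same quadratic lower bound as linear ones. Memory, in contrast, is known to accelerate linear iterations [9], [10].

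We show that a ReLU GNN can obtain the benefit of memory without having any. Two earlier ideas lie behind the construction. One is that small variations of a control signal can carry information, as in Bismut [11] and Sandell and Athans [12]. The other is that pointwise nonlinearities move information between frequencies [13], [14], and in particular that rectifiers create phase harmonics [15]. We combine them into a storage scheme that is local, Lipschitz, and stable in closed loop from every initial state.

All results are for scalar states on rings, with an actuator that is weak near one frequency $\theta$ such that $\theta/\pi$ is irrational. The contributions are:

**(C1)** We prove that a memoryless ReLU GNN can emulate a stable linear controller with any fixed number of memory signals. The number of extra hops is polylogarithmic in the range, gain and inverse stability margin of that controller.

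**(C2)** We exhibit open-loop stable systems on which the cost ratio between the best graph filter and a ReLU GNN with the same number of hops is unbounded.

**(C3)** For a family of unstable systems, we determine the number of hops that graph filters and ReLU GNNs need for stabilization, up to an additive polylogarithmic term. The ratio is again unbounded, and smooth activations do no better than filters.

Section 2 states the problem and Section 3 describes the controllers. Section 4 presents the three results, and Section 5 concludes. The proofs are in the appendices.

## 2 The Linear-Quadratic Problem

Consider the ring with $N\ge3$ nodes. A signal is identified with an $N$-periodic sequence $x=(x_i)_{i\in\mathbb Z}$, and the support matrix acts by $(\mathbf Sx)_i=(x_{i-1}+x_{i+1})/2$. The Euclidean norm over one period is $\|x\|_2$. The largest absolute entry of a signal, or of a tuple of signals, is $\|x\|$. The dynamics are

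$$x(t+1)=\mathbf Ax(t)+\mathbf Bu(t)+w(t),\tag{1}$$

where $\mathbf A$ and $\mathbf B$ are real polynomials in $\mathbf S$ whose coefficients do not depend on $N$, and $w$ is a disturbance. As in the simulations of [1], the states are scalar and $\mathbf A,\mathbf B$ share the eigenvectors of $\mathbf S$.

A controller $u(t)=\Phi(x(t))$ uses the same parameters for every $N$. Its cost per node is

$$J(\Phi)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=0}^\infty\big(\|x(t)\|_2^2+\|u(t)\|_2^2\big),\tag{2}$$

where $w=0$ and the entries of $x(0)$ are independent standard Gaussians.

**Definition 1 (Uniform stabilization).** A controller is *uniformly stabilizing* if there are $\beta<\infty$ and $\rho\in(0,1)$ such that, for all $N$, $x(0)$, $w$ and $t$,

$$\|x(t)\|_2\le\beta\Big(\rho^t\|x(0)\|_2+\sum_{k<t}\rho^{t-1-k}\|w(k)\|_2\Big).\tag{3}$$

Summing (3) over $t$ gives input-state stability in the sense of [1], with gains independent of $N$.

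## 3 Graph Neural Networks

Filters are described in Section 3.1 and GNNs in Section 3.2. Section 3.3 introduces the linear controllers with memory that are to be emulated.

### 3.1 Graph signal processing

Write $\mathrm j=\sqrt{-1}$. A function $f(\omega)=\sum_kf_ke^{\mathrm jk\omega}$ acts on signals by $(fx)_i=\sum_kf_kx_{i+k}$, which multiplies the frequency $\omega$ by $f(\omega)$. Its size $\|f\|_W=\sum_k|f_k|$ satisfies $\|fx\|\le\|f\|_W\|x\|$. For a matrix of such functions, $\|\cdot\|_W$ is the largest row sum of the sizes.

The matrix $\mathbf S$ corresponds to $\cos\omega$. A *graph filter with $K$ hops*, that is, a real polynomial of degree at most $K$ in $\mathbf S$, is therefore a real even trigonometric polynomial of degree at most $K$. The frequency responses of $\mathbf A$ and $\mathbf B$ are denoted by $a$ and $b$.

### 3.2 Graph neural networks

A GNN computes $\mathbf X_0=x$ and

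$$\mathbf X_\ell=\sigma\Big(\sum_{k=0}^{K_\ell}\mathbf S^k\mathbf X_{\ell-1}\mathbf H_{\ell k}\Big),\qquad \ell=1,\dots,L,\tag{4}$$

with real matrices $\mathbf H_{\ell k}$ and output $\Phi(x)=\mathbf X_L$. The activation $\sigma$ is omitted in the last layer, as in the simulations of [1]. The GNN uses $K=\sum_\ell K_\ell$ hops. It has no biases, node labels or memory. A *ReLU GNN* has $\sigma(v)=\max(v,0)$. A *smooth GNN* has $\sigma(0)=0$ and $\sigma$ differentiable at $0$.

### 3.3 Linear controllers with memory

A *design with $q$ memory signals and $n$ hops* is a $(q+1)\times(q+1)$ matrix $H(\omega)$ of real-valued trigonometric polynomials of degree at most $n$. Its first row $H_u$ and its remaining rows $H_m$ define the controller and the closed-loop matrix

$$u(t)=H_u\begin{bmatrix}x(t)\\ m(t)\end{bmatrix},\qquad m(t+1)=H_m\begin{bmatrix}x(t)\\ m(t)\end{bmatrix},\qquad M=\begin{bmatrix}a\mathbf e^{\mathsf T}+bH_u\\ H_m\end{bmatrix},$$

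where $\mathbf e$ is the first coordinate vector. When the entries are even, this is a recurrent graph filter. Evenness is not required, because the design will be used only on an arc $\Omega=[\theta-\delta,\theta+\delta]\subset(0,\pi)$ and mirrored onto $-\Omega$. Its cost on that arc, from zero initial memory, is

$$J_\Omega(H)=\int_\Omega\sum_{t=0}^\infty\big(|\mathbf e^{\mathsf T}M^t\mathbf e|^2+|H_uM^t\mathbf e|^2\big)\,d\omega .$$

## 4 Properties of ReLU GNN Controllers

From now on, $\theta\in(0,\pi)$ is fixed and $\theta/\pi$ is irrational. An example is $\cos\theta=1/3$. The emulation result is stated first and is then applied to cost and to stability.

### 4.1 Emulation of memory

**Theorem 1 (Emulation of memory).** For every $q\ge1$ there is $\delta_0=\delta_0(\theta,q)>0$ with the following property. For all $\delta\in(0,\delta_0]$ and $d\ge1$, there is $C=C(\theta,q,\delta,d)$ such that, whenever $P\ge2$ and

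1. $a$ and $b$ have degree and modulus at most $d$, and $|b(\omega)|\ge1/d$ for all $\omega\in[0,\pi]$ with $|\omega-\theta|\ge\delta/2$;
2. $H$ is a design with $q$ memory signals, $n\le P$ hops, and entries of modulus at most $P$;
3. $M(\omega)$ has spectral radius at most $1-1/P$ for all $\omega\in\Omega$,

there is a ReLU GNN $\Phi$ with at most $n+C\log^2P$ hops that satisfies (3) with $\beta=P^C$ and $\rho=1-1/(CP)$, and whose cost satisfies

$$J(\Phi)\le C\big(1+J_\Omega(H)\big).$$

*Proof.* See Appendix B. ∎

Away from $\pm\theta$ the actuator is strong, so the controller can erase those frequencies of the state and write something else there. The memory it needs is a signal with frequencies near $\pm\theta$. The GNN writes a local amplitude of this signal near frequency $0$, and two consecutive harmonics near, say, $\pm2\theta$ and $\pm3\theta$. One step later it multiplies the harmonics and recovers the memory at their difference frequency, as in a heterodyne receiver. All operations are positively homogeneous, so the scheme works equally well at every amplitude. It does not rely on infinite precision, since (3) allows arbitrary disturbances with a gain polynomial in $P$.

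### 4.2 Quadratic cost

The first application is to a stable system with a one-hop actuator that has no effect at frequency $\theta$.

**Theorem 2 (Unbounded cost ratio).** Let $0<\epsilon\le1/2$ and

$$\mathbf A=(1-\epsilon)\mathbf I,\qquad \mathbf B=\mathbf S-(\cos\theta)\mathbf I .$$

(a) Every graph filter with $K$ hops has cost

$$J\ge\frac1{8\pi(K+1)\sqrt\epsilon}.$$

(b) For every $\kappa>0$ there is $C=C(\theta,\kappa)$ such that some uniformly stabilizing ReLU GNN with at most $C\log^2(1/\epsilon)$ hops has cost $J\le C\epsilon^{-\kappa}$.

*Proof.* See Appendix C. ∎

At equal numbers of hops, the cost ratio is thus at least of order $\epsilon^{\kappa-1/2}/\log^2(1/\epsilon)$. For $\kappa<1/2$, a filter needs at least of order $\epsilon^{\kappa-1/2}$ hops to match the GNN. For comparison, the centralized Riccati solution at frequency $\omega$ is the positive root $p$ of $b^2p^2+(1-a^2-b^2)p=1$. This root has order $1/(\epsilon+|b|)$, so the centralized cost has order $\log(1/\epsilon)$. The GNN is within an arbitrarily small power of $1/\epsilon$ of that cost.

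### 4.3 Closed-loop stability

The second application is to an unstable system with a positive definite, poorly conditioned, two-hop actuator.

**Theorem 3 (Hops needed for stabilization).** There are $\epsilon_0,C>0$, depending only on $\theta$, with the following property. Let $0<\epsilon\le\epsilon_0$, $1<\alpha\le2$, $\lambda=\cos(\theta+\mathrm j\epsilon)$, and

$$\mathbf A=\alpha\mathbf I,\qquad\mathbf B=(\mathbf S-\lambda\mathbf I)(\mathbf S-\bar\lambda\mathbf I).$$

Let $K_{\rm GF}$ and $K_{\rm ReLU}$ be the least numbers of hops of a uniformly stabilizing graph filter and ReLU GNN, respectively. Then

$$-2\le K_{\rm GF}-\frac{\operatorname{arccosh}\alpha}{\epsilon}\le C\log^2\frac1\epsilon,\tag{5}$$

$$-2\le K_{\rm ReLU}-\frac{\log\alpha}{\epsilon}\le C\log^2\frac1\epsilon.\tag{6}$$

The lower bound in (5) also holds for smooth GNNs, even if (3) is required only for $w=0$ and small $x(0)$. The lower bound in (6) holds for all deterministic controllers that use $K$ rounds of exchanges with neighbors per step, with arbitrary local memory initialized independently of $x(0)$.

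*Proof.* See Appendix D. ∎

For $\alpha=e^\epsilon$, graph filters need $(1+o(1))\sqrt{2/\epsilon}$ hops, and $\tanh$ GNNs of any width and depth obey the same lower bound. A ReLU GNN needs only $O(\log^2(1/\epsilon))$ hops. For $\alpha=1.01$, the value of $\|\mathbf A\|_2$ in the unstable experiment of [1], the ratio $K_{\rm GF}/K_{\rm ReLU}$ tends to about $14.2$ as $\epsilon\to0$.

The main content of Theorem 3 is the upper bound in (6). The lower bound in (5) combines linearization, as in [8], with a classical polynomial inequality. The lower bound in (6) is an elementary consequence of finite propagation speed, in the spirit of [16]. It is included to show that true memory could save at most a polylogarithmic number of further hops.

## 5 Conclusion

On rings, the benefit of the nonlinearity in a memoryless GNN controller can be unbounded, both in cost and in the number of hops needed for stability. The gain comes from using the plant as memory. For stabilization, it requires an activation that is not differentiable at the origin.

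The constants have not been optimized, and no claim is made about the width, depth or trainability of the networks. The cost separation is for the disturbance-free cost (2), whereas the stability separation holds with disturbances. The lower bounds for filters use weight sharing and do not cover node-variant filters [17]. Future work may address other graphs, and actuators that are weak at $\theta=0$, where all harmonics fall in one band and the construction fails.

## Appendix A. Auxiliary Results

This appendix fixes some frequency windows and proves two lemmas. Lemma 4 approximates homogeneous functions by ReLU networks, and Lemma 5 provides the storage scheme. In Appendices A and B, the positive constants $C,c$ depend only on $\theta,q,\delta,d$ and may change from line to line.

Call a $2\pi$-periodic function $f$ *regular* if $\sup|f^{(k)}|\le C^{k+1}(k!)^2$ for all $k\ge0$. This is the Gevrey class of order two, which contains cutoff functions [18]. By the Leibniz rule and Cauchy's estimates, regularity is preserved under multiplication by a function that is analytic and bounded by $C$ on a complex $c$-neighborhood of the support. Integrating by parts $\lfloor c\sqrt{|k|}\rfloor$ times gives

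$$|f_k|\le Ce^{-c\sqrt{|k|}}.\tag{7}$$

Hence $\|f\|_W\le C$. Moreover, for $0<\zeta\le1/2$, truncating $f$ at degree $C\log^2(1/\zeta)$ changes it by at most $\zeta$ in $\|\cdot\|_W$.

Choose $\delta_0$ so that the closed arcs of radius $7q\delta_0$ centered at $k\theta$, $|k|\le4q+1$, are pairwise disjoint modulo $2\pi$. Fix the following regular functions with values in $[0,1]$.

- For $0\le k\le4q+1$, the even function $\chi_k$ equals $1$ within $6q\delta$ of $\pm k\theta$ and vanishes beyond distance $7q\delta$. The part of $\chi_1$ around $+\theta$ is $\chi_+$.
- The function $\gamma_+$ is supported in $\Omega$ and equals $1$ within $\delta/2$ of $\theta$.

For a function or matrix $f$ defined on $\Omega$, put

$$\langle f\rangle(\omega)=(\gamma_+f)(\omega)+(\gamma_+f)(-\omega),\qquad\gamma=\langle1\rangle,\qquad b^\dagger=\frac{1-\gamma}{b},$$

with $b^\dagger=0$ where $\gamma=1$. Under hypothesis 1 of Theorem 1, $b^\dagger$ is regular. A real signal is *narrowband* if its frequencies lie in $\Omega\cup-\Omega$. A *gate* is a continuous function $g:\mathbb R^k\to\mathbb R$ with $g(sv)=sg(v)$ for $s\ge0$, applied at each node.

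**Lemma 4 (Approximation of gates).** For every gate $g$ and every $\zeta>0$, there is a ReLU network $\tilde g$ without biases such that $|g(v)-\tilde g(v)|\le\zeta\|v\|$ for all $v$.

*Proof.* The functions computed by such networks form a vector space closed under maxima and minima, because $v=\sigma(v)-\sigma(-v)$ and $\max(v,v')=v'+\sigma(v-v')$. For distinct points $v,v'$ on the unit sphere, there is a linear form $\ell$ with $\ell(v)>0\ge\ell(v')$. The functions $\sigma\circ\ell$ therefore allow any two values to be interpolated at any two points. By the lattice form of the Stone–Weierstrass theorem [19], a lattice of continuous functions on a compact space with this property is uniformly dense. Homogeneity extends the estimate from the sphere to $\mathbb R^k$. ∎

**Lemma 5 (Storage in harmonics).** For every $0<\eta\le c$ there are positively homogeneous maps $\mathcal E$, from $q$-tuples of real signals to real signals, and $\mathcal D$, in the opposite direction, with the following properties on every ring.

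(i) $\gamma\mathcal E(m)=\chi_{2q+2}\mathcal E(m)=0$ and $\|\mathcal E(m)\|\le C\log(1/\eta)\|m\|$.

(ii) If $y,m_1,\dots,m_q$ are narrowband, then $\|\mathcal D(y+\mathcal E(m))-m\|\le\eta\|m\|$.

(iii) Both maps are compositions of at most $C$ stages, each independent of $N$ and $\eta^{-C}$-Lipschitz in $\|\cdot\|$. The stages consist of gates, the filters $\chi_k$, and convolution with $\operatorname{sech}(\cdot/\tau)$, where $1\le\tau\le C\log(1/\eta)$.

*Proof.* Put $\xi=\eta^{8q}$, $\nu=\xi^3$ and $\tau=C_1\log(1/\nu)$. Large constants $C_0$ and then $C_1$ are chosen below. Define the following gates, all zero at the origin:

$$\operatorname{pow}_k(v,r)=\frac{v^k}{\max(|v|,|r|)^{k-1}},\qquad\operatorname{mul}(v,v',r)=\frac{vv'}{\max(|v|,|v'|,|r|)},$$

$$\operatorname{div}(v,v',r)=\frac{2vr}{\max(|v'|,\xi|v|,\xi|r|)}.$$

The first two are $C$-Lipschitz for $2\le k\le2q+1$, and the third is $C\xi^{-2}$-Lipschitz. Define the local amplitude and the encoder by

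$$r_i=C_0\sum_{k\in\mathbb Z}\operatorname{sech}\Big(\frac{i-k}\tau\Big)\sum_{l=1}^q|m_{l,k}|,\tag{8}$$

$$\mathcal E(m)=\chi_0r+\sum_{l=1}^q\ \sum_{k\in\{2l,2l+1\}}\chi_k\operatorname{pow}_k(m_l,r).$$

With $x^{[k]}=\chi_kx$, define the decoder by

$$\mathcal D_l(x)=\operatorname{div}\Big(\chi_1\operatorname{mul}\big(x^{[2l]},x^{[2l+1]},x^{[0]}\big),\ \chi_0\operatorname{mul}\big(x^{[2l]},x^{[2l]},x^{[0]}\big),\ x^{[0]}\Big).$$

Properties (i) and (iii) follow from these formulas and the disjointness of the windows. To prove (ii), normalize $\|m\|=1$ and put $R=r+\nu$, so that $\nu\le R\le C\tau$.

*Step 1: the amplitude dominates the signal.* Write $m_l=Z_l+\bar Z_l$, where $Z_l=\chi_+m_l$ has its frequencies in $\Omega$. By (7), the coefficients of $\chi_+$ with $|k|\le c\tau^2$ are at most $C\operatorname{sech}(k/\tau)$ in modulus. The moduli of the remaining ones sum to at most $Ce^{-c\tau}$. For large $C_0$ and $C_1$, it follows that at every node

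$$|Z_l|\le R/2,\qquad|m_l|\le R.\tag{9}$$

*Step 2: the harmonics stay in their bands.* Replacing $i$ in (8) by a complex variable extends $R$ analytically to the strip $|\operatorname{Im}i|\le\tau$. For real $s,s'$ with $|s'|\le1$, the number $\operatorname{sech}(s+\mathrm js')$ has positive real part and modulus at most $2\operatorname{sech}s$. Thus $\nu\le|R|\le C\tau$ on the strip.

Let $f=R^{1-k}$ with $0\le k\le4q+1$. On the strip, $|f|\le F:=\nu^{-4q}+C\tau$. By Cauchy's estimate, the $p$-th forward difference of the signal $f$ satisfies $\|\nabla^pf\|\le(p/\tau)^pF$.

Let $\chi(\omega)=\gamma_+(\omega+\theta)$ and $\psi=(1-\chi)/(e^{\mathrm j\omega}-1)$, which is regular. With $p=\lfloor\tau/(e\|\psi\|_W)\rfloor$,

$$\|(1-\chi)^pf\|=\|\psi^p\nabla^pf\|\le e^{-p}F .$$

The signal $f-(1-\chi)^pf$ has its frequencies in $[-\delta,\delta]$. Also $\|Z_l\|\le C$. If $C_1$ is large enough, each monomial

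$$Z_l^k\bar Z_l^{k'}R^{1-k-k'},\qquad k,k'\ge0,\quad k+k'\le4q+1,\tag{10}$$

is therefore within $\nu$ of a signal whose frequencies are within $(4q+2)\delta\le6q\delta$ of $(k-k')\theta$. Consequently, up to an error $C\nu$, the window $\chi_{|k-k'|}$ preserves (10) and each of the other windows $\chi_0,\dots,\chi_{4q+1}$ annihilates it.

*Step 3: decoding.* Write $\approx$ for equality up to $C\nu$ in $\|\cdot\|$, and let $x=y+\mathcal E(m)$. By (9), $\operatorname{pow}_k(m_l,r)\approx\operatorname{pow}_k(m_l,R)=m_l^kR^{1-k}$. Expanding the power and applying Step 2 gives

$$x^{[0]}\approx R,\qquad x^{[k]}\approx E_k:=(Z_l^k+\bar Z_l^k)R^{1-k}\quad\text{for }k\in\{2l,2l+1\}.$$

Since $|E_k|\le R$, the gate $\operatorname{mul}$ acts on these signals as a product divided by $R$. With $s=|Z_l|/R$,

$$\frac{E_{2l}E_{2l+1}}R=\frac{Z_l^{4l+1}+\bar Z_l^{4l+1}}{R^{4l}}+s^{4l}m_l,\qquad\frac{E_{2l}^2}R=\frac{Z_l^{4l}+\bar Z_l^{4l}}{R^{4l-1}}+2s^{4l}R .$$

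By Step 2, the windows $\chi_1$ and $\chi_0$ retain the last term of the respective expressions, up to $C\nu$. Hence $\mathcal D_l(x)$ is within $C\nu\xi^{-2}=C\xi$ of

$$\operatorname{div}\big(s^{4l}m_l,\,2s^{4l}R,\,R\big)=m_l\,\frac{2s^{4l}}{\max(2s^{4l},\xi)}.$$

At nodes where $2s^{4l}\ge\xi$, this equals $m_l$. At the other nodes it differs from $m_l$ by at most $|m_l|\le2sR\le2\xi^{1/(4q)}R\le C\tau\eta^2$. The total error is at most $C\xi+C\tau\eta^2$, which is at most $\eta$ for small $\eta$. ∎

## Appendix B. Proof of the Emulation of Memory

This appendix constructs an ideal controller from Lemma 5, approximates it by a ReLU GNN, and then bounds the trajectories and the cost.

*Proof of Theorem 1.* The hypotheses persist when $P$ increases, so $P$ may be taken to be an integer larger than any given constant.

*Step 1: the windowed linear system.* Let $\rho_1=1-3/(4P)$. For $\omega\in\Omega$ and $|z|=\rho_1$, hypothesis 3 gives $|\det(z\mathbf I-M)|\ge(4P)^{-q-1}$. Cramer's rule and Cauchy's formula then bound the entries of $M^t$ by $P^C\rho_1^t$.

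The entries of $dM/d\omega$ are at most $P^C$ by Bernstein's inequality. By the product rule, the entries of $\langle M\rangle^t$ and their derivatives are at most $P^C(1+t)\rho_1^t$. Define the row of filters

$$V=\langle H_u\rangle-b^\dagger a\,\mathbf e^{\mathsf T},$$

so that $a\mathbf e^{\mathsf T}+bV$ is the first row of $\langle M\rangle$. Since $\|f\|_W\le C(\sup|f|+\sup|f'|)$, there is $G=P^C$ such that

$$\|\langle M\rangle^t\|_W\le G\rho_2^t,\qquad\|V\|_W\le G,\qquad\rho_2=1-\frac1{2P}.\tag{11}$$

Put $T=P^2$. For $x(0)$ as in (2), define the reference trajectory

$$\tilde s(t)=\langle M\rangle^t(x(0),0),\qquad\tilde x(t)=\mathbf e^{\mathsf T}\tilde s(t),\qquad\tilde u(t)=V\tilde s(t).$$

Its expected cost per node over $t<T$ is the average, over the $N$ frequencies of the ring, of

$$Q(\omega)=\sum_{t<T}\big(|\mathbf e^{\mathsf T}\langle M\rangle^t\mathbf e|^2+|V\langle M\rangle^t\mathbf e|^2\big).$$

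Because $0\le\gamma_+\le1$ and $|b^\dagger a|\le C$, the integral of $Q$ is at most $C(1+J_\Omega(H))$. Also $|Q'|\le P^C$. One can thus fix a power $N_0\ge7P^3$ of $P$ such that, on the ring of size $N_0$, the reference cost is at most $C(1+J_\Omega(H))$.

*Step 2: an ideal memoryless controller.* Three parameters $\eta^{-1}$, $\Lambda$ and $\zeta^{-1}$ will be chosen, in this order, as sufficiently large fixed powers of $P$. Take $\mathcal E,\mathcal D$ from Lemma 5, and let $\Gamma=\eta^{-C}\ge1$ be a Lipschitz constant of $\eta^{-2}\mathcal D$. With the gate $\operatorname{shr}(v,v')=\operatorname{sign}(v)\max(|v|-|v'|,0)$, define

$$\hat m_l(x)=\operatorname{shr}\big(\eta^{-2}\mathcal D_l(x),\ \Lambda\chi_{2q+2}x\big),\qquad s(x)=(x,\hat m(x)),$$

$$\Psi(x)=Vs(x)+\eta^2b^\dagger\mathcal E\big(\langle H_m\rangle s(x)\big).$$

The purpose of $\operatorname{shr}$ is to prevent the random initial state from being read as stored memory. Note that $\|x\|\le\|s(x)\|\le\Gamma\|x\|$, and that $s$ is Lipschitz with constant $\Gamma'=\Gamma+C\Lambda$.

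Let $(y,m)=\langle M\rangle s(x)$. These signals are narrowband for every $x$. By Lemma 5(i), $bb^\dagger\mathcal E=\mathcal E$, and so

$$ax+b\Psi(x)=y+\eta^2\mathcal E(m).$$

The window $\chi_{2q+2}$ annihilates this signal, so $\operatorname{shr}$ has no effect when the signal is read. Homogeneity and Lemma 5(i)–(ii) give

$$\big\|s\big(ax+b\Psi(x)\big)-\langle M\rangle s(x)\big\|\le\eta\|m\|\le\eta G\|s(x)\|.\tag{12}$$

*Step 3: realization by a ReLU GNN.* The map $\Psi$ is a composition of at most $C$ stages. Each is $P^C$-Lipschitz and vanishes at zero, and only one involves $H$. If every stage is approximated with error at most $\zeta P^{-C}$ times the norm of its input, for a large enough $C$, the composite map $\Phi$ satisfies

$$\|\Phi(x)-\Psi(x)\|\le\zeta\|x\|\quad\text{on every ring.}\tag{13}$$

The gates are approximated by Lemma 4, using no hops. The regular even filters and the convolution (8) are truncated at $C\log^2P$ hops. In $\langle H\rangle$, the function $\gamma_+$ is truncated, which leaves real even trigonometric polynomials of degree at most $n+C\log^2P$. Signals pass unchanged through a layer by means of $v=\sigma(v)-\sigma(-v)$. Thus $\Phi$ has the form (4), with $K\le n+C\log^2P\le2P$ hops.

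*Step 4: stability.* Choose $\zeta\le\eta$ with $\Gamma'\|b\|_W\zeta\le\eta$. Along the closed loop under $\Phi$, write $s(t)=s(x(t))$. Equations (12) and (13) give

$$s(t+1)=\langle M\rangle s(t)+\Delta(t),\qquad\|\Delta(t)\|\le2\eta G\|s(t)\|+\Gamma'\|w(t)\|.\tag{14}$$

Lemma 5(i) and (13) give

$$\|u(t)-Vs(t)\|\le2\eta G\|s(t)\|.\tag{15}$$

Define $U(0)=G\|s(0)\|$ and $U(t+1)=\rho_2U(t)+G\|\Delta(t)\|$. By (11), $\|s(t)\|\le U(t)$. Require $2\eta G^2\le1/(4P)$, and put $\rho_3=1-1/(4P)$. Then $U(t+1)\le\rho_3U(t)+G\Gamma'\|w(t)\|$, and hence

$$\|s(t)\|\le G\rho_3^t\|s(0)\|+G\Gamma'\sum_{k<t}\rho_3^{t-1-k}\|w(k)\|.\tag{16}$$

This gives a bound of the form (3) in the maximum norm. To pass to the Euclidean norm, note that $K+d\le3P$. The value $x_i(t)$ therefore depends on $x(0)$ only within distance $3Pt$ of $i$, and on $w(k)$ only within distance $3P(t-1-k)$. Setting all other entries to zero shows that $|x_i(t)|$ obeys the same bound with the maxima taken over these balls.

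Each node lies in at most $6Pt+1$ balls of radius $3Pt$. Taking Euclidean norms over $i$ thus multiplies the terms by at most $\sqrt{6Pt+1}$ and $\sqrt{6P(t-1-k)+1}$, respectively. This proves (3) with $\rho=1-1/(8P)$ and $\beta=P^C$. The same argument gives $\|\Phi(x)\|_2\le P^C\|x\|_2$.

*Step 5: cost.* Let $w=0$. By Step 4, the times $t\ge T$ contribute at most $P^Ce^{-P/4}\le1$ to (2). For $t<T$, translation invariance shows that the expected cost per node is $\mathbb E(x_0(t)^2+u_0(t)^2)$. This involves at most $6PT+1\le N_0$ consecutive initial values, so it is the same for all $N\ge N_0$. It suffices to take $N=N_0$.

Write $\hat m=\hat m(x(0))$. By (11) and (14)–(16), for $t<T$,

$$\|x(t)-\tilde x(t)\|+\|u(t)-\tilde u(t)\|\le CTG^4\big(\|\hat m\|+\eta\|x(0)\|\big).\tag{17}$$

Put $p=\Gamma/\Lambda\le1$. Then $\hat m=0$ unless $|(\chi_{2q+2}x(0))_i|\le p\|x(0)\|$ at some node $i$. Each $(\chi_{2q+2}x(0))_i$ is a centered Gaussian with variance at least $c$. This event therefore has probability at most

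$$\Pr\big(\|x(0)\|>p^{-1/2}\big)+CN_0\sqrt p\le CN_0\sqrt p .$$

Since $\|\hat m\|\le\Gamma\|x(0)\|$ and $\mathbb E\|x(0)\|^4\le3N_0$, the Cauchy–Schwarz inequality gives $\mathbb E\|\hat m\|^2\le C\Gamma^2N_0p^{1/4}$. Choose $\Lambda$ so that this is at most $\eta^2$.

The expected squares of (17), summed over $t<T$, are now at most $CT^3G^8N_0\eta^2$. The quantities $T,G,N_0$ were fixed before $\eta$, so $\eta$ can be chosen to make this at most $1$. Combining this with the reference cost from Step 1 yields $J(\Phi)\le C(1+J_\Omega(H))$. ∎

## Appendix C. Proof of the Cost Bounds

*Proof of Theorem 2(a).* Let $h$ be the filter and $n=K+1$. The closed-loop response $p=a+bh$ has degree at most $n$, and $p(\theta)=1-\epsilon$. Letting $N\to\infty$ in each finite partial sum of (2) gives

$$J\ge\frac1{2\pi}\int_{-\pi}^\pi\sum_{t\ge0}p(\omega)^{2t}\,d\omega .$$

One may therefore assume $|p|\le1$. Then $f=1-p^2$ takes values in $[0,1]$, $f(\theta)\le2\epsilon$, and $|f''|\le4n^2$ by Bernstein's inequality. For $|s|\le\sqrt\epsilon/n$,

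$$f(\theta+s)\le f(\theta+s)+f(\theta-s)\le2f(\theta)+4n^2s^2\le8\epsilon .$$

Integrating $1/(2\pi f)$ over this interval proves the claim. ∎

*Proof of Theorem 2(b).* Fix an integer $q>2/\kappa$. If $\epsilon>2^{-q}$, the zero controller suffices. Otherwise put $\Theta=\epsilon^{-1/q}\ge2$ and $g_l=\Theta^{-l}$ for $1\le l\le q$. Take $\delta=\min(\delta_0,1/(8q))$, so that $|b|\le1/(8q)$ on $\Omega$. With $a=1-\epsilon$, use the one-hop design

$$u(t)=-ab\Big(5q\,x(t)+\sum_lm_l(t)\Big),\qquad m_l(t+1)=a\big((1-g_l)m_l(t)+x(t)\big).$$

Geometrically spaced poles of this kind are familiar from approximations of fractional integrators [20]. Write $M=aM_1$ and $v=z-1$. A Schur complement gives

$$\det(z\mathbf I-M_1)=D\prod_l(v+g_l),\qquad D=v+b^2Y,\qquad Y=5q+\sum_l\frac1{v+g_l}.$$

Let $\omega\in\Omega$ and $|z|>1$. Then $v\ne0$ and $2\operatorname{Re}v\ge-|v|^2$. Since $g_l\le1/2$, it follows that $|v+g_l|^2\ge|v|^2/2$. Hence

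$$|Y|\le5q+\frac{2q}{|v|},\qquad\operatorname{Re}Y\ge4q+\Sigma,\qquad\text{where }\Sigma=\sum_l\frac{g_l}{(|v|+g_l)^2}.$$

There are two cases.

- If $|v|^2\ge8qb^2$, then $5qb^2$ and $2qb^2/|v|$ are both at most $|v|/4$. Thus $|D|\ge|v|/2$.
- If $|v|^2<8qb^2$, then $\operatorname{Re}D\ge-|v|^2/2+4qb^2+b^2\Sigma\ge b^2\Sigma>0$.

So $M_1$ has no eigenvalue with $|z|>1$, and $M$ has spectral radius at most $1-\epsilon$.

Now let $z=e^{\mathrm j\phi}/a$, so that $\epsilon\le|v|\le3$. The largest $g_l$ not exceeding $|v|$ is at least $|v|/(3\Theta)$, which gives $\Sigma\ge1/(12\Theta|v|)$. In both cases, therefore,

$$|D|\ge\frac{c\,(|v|^2+b^2)}{\Theta|v|},\qquad|Y|\le\frac C{|v|}.$$

The sequences $\mathbf e^{\mathsf T}M^t\mathbf e$ and $H_uM^t\mathbf e$ have Fourier transforms $z/D$ and $-abYz/D$. Moreover, $|v|^2\ge c(\epsilon^2+\phi^2)$ for $|\phi|\le\pi$, and $|b|\ge c|\omega-\theta|$ on $\Omega$. Parseval's identity gives

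$$J_\Omega(H)\le C\Theta^2\int_\Omega\int_{-\pi}^\pi\frac{d\phi\,d\omega}{\epsilon^2+\phi^2+(\omega-\theta)^2}\le C\epsilon^{-2/q}\log\frac1\epsilon\le C\epsilon^{-\kappa}.$$

Theorem 1 applies with $n=1$, $P=10q/\epsilon$, and $d$ depending only on $\theta$ and $\delta$. This completes the proof. ∎

## Appendix D. Proof of the Stability Bounds

*Proof of Theorem 3.* Take $q=1$ and $\delta=\delta_0$. The response of the actuator factors as

$$b=b_+b_-,\qquad b_\pm(\omega)=\cosh\epsilon-\cos(\omega\mp\theta).$$

Thus $b>0$ on the real line, $b(\theta+\mathrm j\epsilon)=0$, and hypothesis 1 of Theorem 1 holds with $d$ depending only on $\theta$. For $1\le n\le2/\epsilon$, put

$$c_n=\cos n(\omega-\theta),\qquad F_n=\frac{\cosh n\epsilon-c_n}{b_+}.$$

The function $F_n$ is a divided difference of the $n$-th Chebyshev polynomial, and hence a real-valued trigonometric polynomial of degree $n-1$. It satisfies $|F_n|\le C\epsilon^{-2}$.

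*Upper bound in (6).* Let $n=\lceil\epsilon^{-1}\log\alpha\rceil+1$ and $\mu=\alpha e^{-n\epsilon}\le e^{-\epsilon}$. Truncating the regular function $\chi_+/b_-$ gives a real-valued trigonometric polynomial $g$ of degree at most $C\log^2(1/\epsilon)$, with $|g|\le C$ and with $|gb_--1|\le\epsilon^3$ on $\Omega$. Consider the momentum design, in the manner of [9],

$$u(t)=m(t),\qquad m(t+1)=-2\alpha\mu gF_n\,x(t)+(2\mu c_n-\alpha)\,m(t).$$

Then $\operatorname{tr}M=2\mu c_n$. Since $2\alpha\mu\cosh n\epsilon=\alpha^2+\mu^2$, on $\Omega$ one has

$$\det M=2\alpha\mu c_n-\alpha^2+2\alpha\mu\,gb_-(\cosh n\epsilon-c_n)=\mu^2+O(\epsilon^3).$$

Every eigenvalue $z$ therefore satisfies

$$\big|z-\mu e^{\mathrm jn(\omega-\theta)}\big|\,\big|z-\mu e^{-\mathrm jn(\omega-\theta)}\big|\le C\epsilon^3 .$$

Hence $|z|\le\mu+C\epsilon^{3/2}\le1-\epsilon/2$ for small $\epsilon$. The design has at most $n+C\log^2(1/\epsilon)$ hops, and Theorem 1 with $P=\epsilon^{-3}$ gives the bound.

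*Upper bound in (5).* Now let $n=\lceil\epsilon^{-1}\operatorname{arccosh}\alpha\rceil+1$ and $\mu=\alpha/\cosh n\epsilon$. Then $\mu\le1/\cosh\epsilon\le1-\epsilon^2/4$. The response

$$h=-\alpha b^\dagger-\mu\langle F_n/b_-\rangle$$

satisfies $a+bh=\mu\langle c_n\rangle$, which has modulus at most $\mu$. Truncate the regular functions $b^\dagger$ and $\gamma_+/b_-$ at degree $C\log^2(1/\epsilon)$, so that $a+bh$ changes by at most $\epsilon^2/8$. The result is a graph filter with at most $n+C\log^2(1/\epsilon)$ hops. Its closed loop has spectral norm at most $1-\epsilon^2/8$ on every ring.

*Lower bound in (5).* By the chain rule, the derivative at zero of a smooth GNN with $K$ hops is a graph filter $h$ with $K$ hops. The same is trivially true of a graph filter. Apply (3) with $w=0$ and let the amplitude of $x(0)$ tend to zero at fixed $t$. This shows that the linearized closed loop $p=\alpha+bh$ is stable on every ring. The frequencies of all rings are dense, so $|p|\le1$ on the real line.

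The inequality of Duffin and Schaeffer [21] states that a real-valued trigonometric polynomial $p$ of degree at most $n$, bounded by $1$ on the real line, satisfies $|p(\omega+\mathrm j\epsilon)|\le\cosh n\epsilon$ for real $\omega,\epsilon$. Here $p$ has degree at most $K+2$ and $p(\theta+\mathrm j\epsilon)=\alpha$. Thus $\alpha\le\cosh((K+2)\epsilon)$.

*Lower bound in (6).* Consider any uniformly stabilizing controller of the stated kind, with $w=0$. From $x(0)=0$, the state remains zero by (3), and so does the action because $\mathbf B$ is invertible. Compare this run with the run from a unit impulse at node $0$.

By induction, at the start of step $t$ the two runs have the same plant and memory states at all nodes farther than $(K+2)t$ from node $0$. In the second run, $x(t)$ is thus supported within distance $(K+2)t$, and $u(t)$ within distance $(K+2)t+K$. Fix $t$ and take $N$ large enough that these supports do not wrap around the ring. Since $b$ is even and vanishes at $\theta+\mathrm j\epsilon$, the actions do not contribute to the following sum, and

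$$\sum_{|i|<N/2}x_i(t)\,e^{\mathrm j(\theta+\mathrm j\epsilon)i}=\alpha^t .$$

The Cauchy–Schwarz inequality and (3) give $\alpha^t\le\beta\sqrt{2(K+2)t+1}\,e^{\epsilon(K+2)t}$. Taking $t$-th roots and letting $t\to\infty$ yields $\log\alpha\le(K+2)\epsilon$. ∎

## References

[1] F. Gama and S. Sojoudi, "Distributed linear-quadratic control with graph neural networks," arXiv:2103.08417, 2021.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[3] T. Başar, "On the optimality of nonlinear designs in the control of linear decentralized systems," *IEEE Trans. Autom. Control*, vol. 21, p. 797, 1976.

[4] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[5] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122, 2026.

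[6] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[7] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[8] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[9] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

[10] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402, 2014.

[11] J.-M. Bismut, "An example of interaction between information and control: The transparency of a game," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[12] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, 1974.

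[13] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[14] S. Pfrommer, F. Gama, and A. Ribeiro, "Discriminability of single-layer graph neural networks," arXiv:2010.08847, 2020.

[15] S. Mallat, S. Zhang, and G. Rochette, "Phase harmonic correlations and convolutional neural networks," *Inf. Inference*, vol. 9, 2020.

[16] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Syst. Control Lett.*, vol. 54, 2005.

[17] F. Gama, B. G. Anderson, and S. Sojoudi, "Node-variant graph filters in graph neural networks," arXiv:2106.00089, 2021.

[18] L. Rodino, *Linear Partial Differential Operators in Gevrey Spaces*, World Scientific, 1993.

[19] M. H. Stone, "The generalized Weierstrass approximation theorem," *Math. Mag.*, vol. 21, 1948.

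[20] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

[21] R. J. Duffin and A. C. Schaeffer, "Some inequalities concerning functions of exponential type," *Bull. Amer. Math. Soc.*, vol. 43, 1937.
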